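# Exact Coordinate Descent for Phase Retrieval at the Cost of the FFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent (CD) minimizes the quartic least-squares objective of phase retrieval one real unknown at a time, solving each step exactly through a cubic equation. For $M$ masked Fourier measurements of $N$ unknowns, its known implementation takes $O(MN)$ operations per cycle, whereas a gradient takes $O(M\log N)$. We remove this gap. For arbitrary masks and data in one or two dimensions, a full cycle can be computed in exact arithmetic with $O(M\log N)$ operations in bit-reversed order, and with $O(M\log^2N)$ operations in natural order. We then prove that few cycles are needed. Consider noiseless coded diffraction patterns of a fixed signal in which no entry carries more than half of the energy. Take at least $C\log^{36}M$ independent masks with uniform phases and bounded amplitudes obeying the usual moment conditions. With high probability, cyclic CD in any prescribed order converges from the spectral initialization at the rate $0.99$ per cycle. No stepsize, truncation or resampling is used. Under these assumptions, relative error $\varepsilon$ is reached in $O(M\log N\log(M/\varepsilon))$ operations.

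## I. Introduction

Phase retrieval asks for a complex signal when only the intensities of its linear measurements are recorded. In imaging, these measurements are Fourier coefficients [2]. In the coded diffraction model [3], a signal with $N$ pixels is multiplied by $L$ known masks before the transform, which gives $M=LN$ intensities. The fast Fourier transform (FFT) applies the measurement matrix in $O(M\log N)$ operations, and this is what makes large images tractable.

Convex relaxation recovers the signal from $O(\log N)$ random masks [4], but it works with an $N\times N$ matrix. Wirtinger flow (WF) works with the signal itself. Its guarantee for coded diffraction [5] uses $O(\log^4N)$ masks, a resampled initialization and a stepsize of order $1/N$, and so requires $O(N\log(1/\varepsilon))$ iterations. The analyses of truncated flows in [6], [7] also resample. Recently, Huang and Wang [8] proved convergence of the Gauss–Newton method with one fixed set of polylogarithmically many masks. Each of its iterations solves a linear least-squares problem. Cai et al. [9] proved that an overparameterized objective has a benign landscape.

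Zeng and So [1] proposed exact coordinate descent (CD), which has no stepsize and was faster than WF in their Gaussian experiments. Two obstacles separate their method from imaging. First, an update costs $O(M)$, so a cycle costs $O(MN)$. This matches a gradient step for a dense matrix, but it loses a factor $N/\log N$ for Fourier data. Second, their rate theorem concerns a randomized rule with a restricted line search. Their Remarks 4 and 5 leave open the unrestricted search and the cyclic rule. The later block analysis in [10] also concerns Gaussian measurements.

The closest work on the first obstacle is by Goldstein [11] and Goldstein and Jacobson [12]. They run bit-reversed CD in $O(N\log N)$ operations per cycle for a weighted *quadratic* Fourier objective with a separable penalty. We use their even–odd splitting, which is also the control flow of successive cancellation decoding [13]. Our observation is that sums of polynomials in single Fourier coefficients are preserved by this splitting and by changes of grid. For the natural order we use the divide-and-conquer pattern of online convolution [14].

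For the second obstacle, cyclic CD can be very slow when the Hessian has a few large eigenvalues [15]. In phase retrieval these arise when an iterate aligns with a sampling vector. For independent Gaussian measurements, such alignment is excluded by leave-one-out arguments [16], which do not transfer directly to a few masks [8]. We instead approximate the whole trajectory by a polynomial of logarithmic degree in the mask phases. Polynomial expansions of iterates are familiar from message passing [17]. Here a symmetry of the masks and hypercontractivity control every Fourier coefficient of the expansion.

The contributions are the following.

(i) For arbitrary masks and data, an exact CD cycle costs $O(M\log N)$ arithmetic operations in bit-reversed order. In the order used in [1], it costs $O(M\log^2N)$ (Theorem 1).

(ii) Unmodified cyclic CD converges from the spectral initialization at a dimension-free rate (Theorem 2). This holds for noiseless data, a fixed signal with no dominant entry, and $L\ge C_0\log^{36}M$ random masks satisfying (A1) below. It answers the two questions of [1] for the cyclic rule in this model, and it gives recovery in time nearly linear in $M$.

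(iii) The fast cycle also applies to $\ell_1$-regularized CD and to constant modulus equalization of cyclic-prefix blocks. We claim no convergence rate for these two problems.

Section II develops the fast cycle and Section III proves convergence. Section IV treats the two further applications, and Section V concludes.

We write $\mathrm j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or operator norm. We regard $\mathbb C^N$ as $\mathbb R^{2N}$ with inner product $x\cdot y=\mathrm{Re}(x^Hy)$. The entrywise product is $\odot$. Products and moduli of vectors in $\mathbb C^M$ are entrywise, and $\operatorname{avg}$ is the mean of their entries. The vector $\delta_n$ is the indicator of pixel $n$.

## II. CD for Fourier Phase Retrieval

### A. Problem Formulation

Pixels lie on the grid $G=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $N=N_1N_2\ge2$. The choice $N_2=1$ gives one-dimensional signals. The transform of an array $y$ on $G$ is

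$$\hat y(\omega)=\sum_n y_n\chi_\omega(n),\qquad \chi_\omega(n)=e^{-2\pi\mathrm j(\omega_1n_1/N_1+\omega_2n_2/N_2)} .$$

Given masks $d_1,\dots,d_L\in\mathbb C^N$ and data $b\in\mathbb R^M$, set

$$(Ax)_{\nu,\omega}=\widehat{d_\nu\odot x}(\omega),\qquad f(x)=\tfrac14\operatorname{avg}\big(|Ax|^2-b\big)^2. \tag{1}$$

List the vectors $\delta_n,\mathrm j\delta_n$ in a fixed order $e_1,\dots,e_{2N}$. A *cycle* of cyclic CD (CCD) performs, for $i=1,\dots,2N$,

$$x\leftarrow x+\alpha e_i,\qquad \alpha\in\arg\min_{\alpha\in\mathbb R}f(x+\alpha e_i).$$

Once the coefficients of this quartic are known, the step reduces to a real cubic equation [1].

A *pass* visits every pixel once. At pixel $n$ it obtains the coefficients of $z\mapsto f(x+z\delta_n)$, $z\in\mathbb C$, at the current $x$. It then changes $x_n$ by an amount chosen by an arbitrary rule. A cycle that treats the real and imaginary parts of each pixel consecutively is one pass. The cycle of [1], which treats all real parts first, is two passes.

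We count exact arithmetic operations. Roots of unity are given, and solving a cubic has unit cost.

### B. Restriction to a Block of Pixels

A *frequency form* on a grid is a function

$$\phi(y)=\sum_\omega Q_\omega(\hat y(\omega)),\qquad Q_\omega(z)=\sum_{a+c\le4}\gamma^{a,c}_\omega z^a\bar z^c .$$

It is stored as 15 numbers per frequency. An affine substitution in $Q_\omega$ preserves this form and costs $O(1)$ operations.

*Lemma 1:* Let $\phi$ be a frequency form on a grid $G$, and let $I\subseteq G$ be a box at the origin with sides $k_1,k_2$. Let $G'$ be a grid with sides at least $4k_1,4k_2$. A frequency form on $G'$ that agrees with $\phi$ on all arrays supported in $I$ can be computed in $O(S\log S)$ operations, where $S=|G|+|G'|$.

*Proof:* For $y$ supported in $I$, multiplying out gives

$$\hat y(\omega)^a\,\overline{\hat y(\omega)}^{\,c}=\sum_{k\in\Delta}\beta_k(y)\chi_\omega(k).$$

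Here $\Delta\subset\mathbb Z^2$ is a box with sides at most $4k_1,4k_2$, and the $\beta_k(y)$ do not depend on the grid. The $(a,c)$ part of $\phi(y)$ is therefore $\sum_{k\in\Delta}\beta_k(y)\widehat{\gamma^{a,c}}(k)$. The points of $\Delta$ are distinct in $G'$. Place the numbers $\widehat{\gamma^{a,c}}(k)$ at these points, put zeros elsewhere, and invert the transform on $G'$. The resulting coefficients give the same sum. Each pair $(a,c)$ needs two FFTs. $\square$

### C. Fast Computation of a Cycle

*Theorem 1:* For arbitrary $N_1,N_2$, masks and data, a pass can be executed, apart from the cost of the update rule, with

(a) $O(M\log N)$ operations in bit-reversed order, after padding the grid if its sides are not powers of two;

(b) $O(M\log^2N)$ operations in lexicographic order.

The same bounds therefore hold for the corresponding CCD cycles.

*Proof:* Both algorithms are recursive. A call receives a set $I$ of pixels, placed on a grid with $O(|I|)$ points, and frequency forms $\phi_\nu$ on that grid such that

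$$f(x+y)=\sum_{\nu=1}^L\phi_\nu(d_\nu\odot y)\quad\text{for all }y\text{ supported in }I. \tag{2}$$

Here $x$ is the current point. The call updates the pixels of $I$ and returns the total increment.

Initially $Q_{\nu,\omega}(z)=(|(Ax)_{\nu,\omega}+z|^2-b_{\nu,\omega})^2/(4M)$, which costs $L$ FFTs. When $I=\{n\}$, (2) yields the coefficients of $f(x+z\delta_n)$ in $O(L)$ operations.

(a) By Lemma 1, we may pass to a grid with at most $64N$ points whose sides are powers of two. The added pixels have zero masks and are skipped. Each call will also return the transforms of its $L$ masked increments.

Consider the first axis whose length $P$ exceeds one, and suppress the other index. Let $y_0,y_1$ be the even and odd parts of an array $y$, each on the grid of half the size. For $0\le\omega<P/2$ and $\tau_\omega=e^{-2\pi\mathrm j\omega/P}$,

$$\hat y(\omega)=\hat y_0(\omega)+\tau_\omega\hat y_1(\omega),\qquad \hat y(\omega+P/2)=\hat y_0(\omega)-\tau_\omega\hat y_1(\omega). \tag{3}$$

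The call proceeds in three steps.

1. Recurse on the even pixels with the polynomials $Q_{\nu,\omega}(z)+Q_{\nu,\omega+P/2}(z)$. Let $c_{\nu,\omega}$ be the returned transforms.
2. Recurse on the odd pixels with the polynomials $Q_{\nu,\omega}(c_{\nu,\omega}+\tau_\omega z)+Q_{\nu,\omega+P/2}(c_{\nu,\omega}-\tau_\omega z)$.
3. Combine the two sets of returned transforms by (3).

By (3), condition (2) holds in the first recursive call. It holds in the second call at the point produced by the first. Outside these calls, the work is $O(L|I|)$. There are $O(\log N)$ levels, and the sets at each level partition the grid. The total is $O(M\log N)$, and the pixels are reached in bit-reversed order.

(b) Now $I$ is a box with sides $k_1,k_2$, placed at the origin of a $4k_1\times4k_2$ grid. Lemma 1 provides this for the first call. Split $I$ as evenly as possible along its first axis of length greater than one, into an earlier box $I_1$ and a later box $I_2$.

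Apply Lemma 1 to $I_1$ and recurse, obtaining an increment $y$. Compute $c_{\nu,\omega}=\widehat{d_\nu\odot y}(\omega)$. If $n_0$ is the corner of $I_2$, replace $Q_{\nu,\omega}(z)$ by $Q_{\nu,\omega}(c_{\nu,\omega}+\chi_\omega(n_0)z)$. These forms satisfy (2) at the updated point, with $I_2$ translated to the origin. Apply Lemma 1 again and recurse on $I_2$.

The work per call is $O(L|I|\log N)$, so the total is $O(M\log^2N)$. $\square$

*Remark 1:* Nothing is approximated. Every update sees all the preceding updates, and two passes of part (b) produce exactly the CCD iterates of [1]. Oversampled Fourier data are covered by freezing the pixels outside the known support at zero.

*Initialization:* Put $A^\sharp=A^H/M$ and $Y=A^\sharp\operatorname{diag}(b)A$. As in [1], [5], a *spectral point* is a leading eigenvector of $Y$ with norm $\lambda$, where $\lambda^2=N\|b\|_1/\|A\|_F^2$. Its global phase is arbitrary.

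## III. Convergence Analysis

Let $b=|Ax_\star|^2$ and $\mathcal P=\{e^{\mathrm j\theta}x_\star:\theta\in\mathbb R\}$. We make two assumptions.

**(A1)** The mask entries are $d_{\nu,n}=\rho_{\nu,n}u_{\nu,n}$, with all factors independent. The phases $u_{\nu,n}$ are uniform on the unit circle. The amplitudes are identically distributed in $[0,B]$, with $\mathbb E\rho^2=1$ and $\mathbb E\rho^4=2$.

**(A2)** The signal $x_\star\ne0$ and the coordinate order are fixed independently of the masks, and $\|x_\star\|_\infty^2\le\|x_\star\|^2/2$.

For example, $\rho$ may equal $0$ or $\sqrt2$ with equal probability. By scaling, we take $\|x_\star\|=1$. Define

$$\ell=\log M,\quad K=\lceil10\ell\rceil,\quad q=2K+2,\quad T=\lceil100\ell\rceil,$$

$$\delta=\ell^2/\sqrt L,\qquad \varepsilon_0=\ell^8\delta,\qquad \eta=\ell^{12}\delta .$$

Throughout, $L\ge C_0\ell^{36}$. The letter $C$ denotes constants that depend only on $B$, and $C_0=C_0(B)$ is chosen last. We may thus take $M$ as large, and $\ell^{16}\delta\le C_0^{-1/2}$ as small, as any of these constants requires.

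### A. The Cycle as a System of Equations

Parseval's identity gives

$$\operatorname{avg}|Ax|^2\le B^2\|x\|^2,\qquad \|A^\sharp y\|^2\le B^2\operatorname{avg}|y|^2. \tag{4}$$

With $\xi=Ax_\star$ and $y=Ah$, the real gradient is

$$\nabla f(x_\star+h)=Hh+A^\sharp\big(2\xi|y|^2+\bar\xi y^2+|y|^2y\big),\qquad Hh=A^\sharp\big(|\xi|^2y+\xi^2\bar y\big). \tag{5}$$

We view $H$ as a real symmetric matrix in the basis $(e_i)$. Up to order four, the moments of each row of $A$ are those of a standard complex Gaussian vector. Hence

$$\mathbb EY=I+x_\star x_\star^H,\qquad H_0:=\mathbb EH=I+3vv^T-ww^T,$$

where $v,w$ are $x_\star,\mathrm jx_\star$ regarded as real vectors.

Put $E=H-H_0$ and $F=Y-\mathbb EY$. Since $Yh=(Hh-\mathrm jH(\mathrm jh))/2$, we have $\|F\|\le\|E\|$. Changing the global phase of $x_\star$ conjugates $E$ by an orthogonal map, so it leaves $\|E\|$ unchanged.

*Lemma 2:* Let $\mu_n=L^{-1}\sum_\nu\rho_{\nu,n}^2$ and $\kappa_n=L^{-1}\sum_\nu\rho_{\nu,n}^4$. With probability at least $1-2M^{-20}$, the amplitudes satisfy

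$$\max_n|\mu_n-1|\le\delta,\qquad\max_n|\kappa_n-2|\le\delta,\qquad(\mathbb E_u\|E\|^q)^{1/q}\le\delta, \tag{6}$$

where $\mathbb E_u$ averages over the phases only.

*Proof:* The first two bounds follow from Hoeffding's inequality. For the third we use the following consequence of symmetrization and the bound for matrix Rademacher series [18, Thm. 4.1.1]. Independent symmetric matrices $S_\nu$ of order at most $e^q$ satisfy

$$\Big(\mathbb E\Big\|\sum_{\nu=1}^L(S_\nu-\mathbb ES_\nu)\Big\|^q\Big)^{1/q}\le C\sqrt{qL}\,\max_\nu(\mathbb E\|S_\nu\|^q)^{1/q}.$$

Write $H=L^{-1}\sum_\nu S_\nu$, with one term for each mask. Then $\|S_\nu\|\le2B^2\max_\omega|\xi_{\nu,\omega}|^2$. Each $\xi_{\nu,\omega}$ is sub-Gaussian with parameter $C$, and $N^{1/q}\le e$. Thus $(\mathbb E\|S_\nu\|^q)^{1/q}\le Cq$, and

$$(\mathbb E\|E\|^q)^{1/q}\le C\ell^{3/2}/\sqrt L\le\delta/e .$$

Markov's inequality applied to $\mathbb E_u\|E\|^q$ finishes the proof. $\square$

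From now on we fix amplitudes satisfying (6). Probabilities and $L^p$ norms refer to the phases. By Parseval's identity,

$$\lambda^2=N\sum_n\mu_n|x_{\star,n}|^2\Big/\sum_n\mu_n .$$

So $\lambda$ does not depend on the phases, and $|\lambda-1|\le C\delta$.

Let $P_I$ be the real orthogonal projection onto the coordinates $I\subseteq\{1,\dots,2N\}$. If a cycle leads from $x_\star+h$ to $x_\star+h'$, then its $i$th intermediate point is $x_\star+h^{(i)}$, where $h^{(i)}=P_{\le i}h'+P_{>i}h$. Consider the equations

$$e_i\cdot\nabla f(x_\star+h^{(i)})=0,\qquad i=1,\dots,2N. \tag{7}$$

Let $\Lambda$ and $E_{\rm low}$ be the lower triangular parts of $H_0$ and $E$, diagonals included. Put $\Gamma=I-\Lambda^{-1}H_0$. By (5), the system (7) is equivalent to

$$h'=\Gamma h-\Lambda^{-1}\mathcal R(h',h). \tag{8}$$

To describe $\mathcal R$, call a real-trilinear map $\mathcal T$ a *triangular product* if

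$$e_i\cdot\mathcal T(g_1,g_2,g_3)=e_i\cdot A^\sharp(y_1y_2y_3)\quad\text{for all }i.$$

Here each $y_k$ is $AP_{\le i}g_k$ or $AP_{>i}g_k$, possibly conjugated, and these choices do not depend on $i$. Then $\mathcal R(h',h)$ equals $E_{\rm low}h'+(E-E_{\rm low})h$ plus a sum of at most $C$ triangular products. In each product, two arguments belong to $\{h,h'\}$ and the third belongs to $\{h,h',x_\star\}$.

*Lemma 3:* We have $\|\Lambda^{-1}\|\le4$, $\|\Gamma^t\|\le300$ for all $t\ge0$, and

$$\Gamma h\cdot H_0\Gamma h\le\tfrac{35}{36}\,h\cdot H_0h .$$

*Proof:* The eigenvalues of $H_0$ lie in $\{0,1,4\}$. By (A2), its diagonal part $H_{\rm d}$ satisfies $H_{\rm d}\succeq I/2$. Since $\Lambda+\Lambda^T=H_0+H_{\rm d}$, it follows that $\|\Lambda^{-1}\|\le4$. Also,

$$\|\Lambda\|^2\le(1+\|3vv^T-ww^T\|_F)^2=(1+\sqrt{10})^2<18.$$

Put $g=h-\Gamma h$, so that $\Lambda g=H_0h$. Then

$$h\cdot H_0h-\Gamma h\cdot H_0\Gamma h=g\cdot H_{\rm d}g\ge\tfrac12\|g\|^2\ge\tfrac1{36}\|H_0h\|^2\ge\tfrac1{36}h\cdot H_0h .$$

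This also gives $\|\Gamma^{t+1}h-\Gamma^th\|^2\le8(35/36)^t\|h\|^2$. Summing the square roots bounds $\|\Gamma^t\|$. $\square$

### B. Contraction Along an Incoherent Cycle

Take the dyadic intervals of $\{1,\dots,2^p\}$, where $2N\le2^p<4N$, and intersect them with $\{1,\dots,2N\}$. Intervals of length $2^s$ have *level* $s$. We measure alignment with the sampling vectors by the norm

$$\|g\|_A=\|g\|+\max_{0\le s\le p}\Big(\sum_{I\text{ of level }s}\|AP_Ig\|_\infty^2\Big)^{1/2}.$$

It satisfies

$$\|Ag\|_\infty\le\|g\|_A\le C\sqrt N\|g\|. \tag{9}$$

The next lemma uses the classical Rademacher–Menshov decomposition.

*Lemma 4:* Every triangular product is a sum of at most $C\ell^3$ terms of the form

$$\sum_{I\text{ of level }s}P_IA^\sharp(y_1^Iy_2^Iy_3^I). \tag{10}$$

Here $y_k^I$ is $AP_{J_k(I)}g_k$ or its conjugate, and $J_k(I)$ is dyadic or empty. For one index $k_0$, the nonempty sets $J_{k_0}(I)$ are distinct intervals of level $s$. Moreover, $\|E_{\rm low}\|\le C\ell\|E\|$, and for each $a\in\{1,2,3\}$,

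$$\|\mathcal T(g_1,g_2,g_3)\|\le C\ell^3\|g_a\|\prod_{k\ne a}\|g_k\|_A. \tag{11}$$

*Proof:* Let $I_s(i)$ be the interval of level $s$ containing $i$. The set $\{1,\dots,i\}$ is the disjoint union of $\{i\}$ and the left siblings of those $I_s(i)$ that are right children. Its complement is the union of the right siblings of those $I_s(i)$ that are left children.

Expand the three factors accordingly. In each resulting term, let $s$ be the smallest of the three levels, attained at $k_0$. All three sets then depend only on $I_s(i)$, which gives (10).

The same decomposition writes $E_{\rm low}$ as a sum of $p+1$ matrices $\sum_IP_IEP_{J(I)}$ with disjoint sets $J(I)$. Each has norm at most $\|E\|$.

By (4), the squared norm of (10) is at most

$$B^2\sum_I\operatorname{avg}|y_1^Iy_2^Iy_3^I|^2. \tag{12}$$

Estimate factor $a$ in mean square by (4), and the other two in the maximum norm. Sum over $I$ in factor $k_0$, and take the maximum over $I$ in the others. This proves (11). $\square$

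*Lemma 5:* Suppose that

$$\|E\|\le e\delta,\qquad\|x_\star\|_A+\|\mathrm jx_\star\|_A\le C\sqrt\ell. \tag{13}$$

Let any $x'\in\mathcal P$ take the place of $x_\star$ in (5), (7) and (8). Let $h,h',g,g'$ have $\|\cdot\|_A$ at most $\varepsilon_0$.

(a) $\|\mathcal R(h',h)-\mathcal R(g',g)\|\le\eta(\|h'-g'\|+\|h-g\|)$.

(b) If (8) holds, then the CCD cycle started at $x'+h$ has unique coordinate minimizers and ends at $x'+h'$.

(c) If $x'$ is a nearest point of $\mathcal P$ to $x'+h$, then $\|h\|^2/3\le f(x'+h)\le3\|h\|^2$. If (8) also holds, then $f(x'+h')\le0.98f(x'+h)$.

*Proof:* Note that $\|x'\|_A\le C\sqrt\ell$.

(a) Change one argument at a time, and apply (11) with the difference in position $a$. The Lipschitz constant is at most $C\ell\delta+C\ell^{7/2}\varepsilon_0\le\eta$.

(b) Fix $i$ and let $n$ be its pixel. Put $x=x'+h^{(i)}$, $z=Ax$ and $a=Ae_i$. By (7), the expansion along $e_i$ has no linear term. By Parseval's identity, it reads

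$$f(x+\alpha e_i)-f(x)=\alpha^2\Big(c_2+\kappa_n(x\cdot e_i)\alpha+\tfrac14\kappa_n\alpha^2\Big),$$

$$c_2=\operatorname{avg}\Big[(\mathrm{Re}\,\bar za)^2+\tfrac12|a|^2(|z|^2-b)\Big].$$

The dyadic decomposition gives $\|z-\xi\|_\infty\le C\ell\varepsilon_0$. Also $\|\xi\|_\infty\le C\sqrt\ell$ and $\|a\|_\infty\le B$. Hence $c_2$ is within $\eta$ of $\frac12(H_0)_{ii}=\frac12(1+3v_i^2-w_i^2)$.

The bracket in the expansion is therefore at least

$$c_2-\kappa_n(x\cdot e_i)^2\ge\tfrac12(1-v_i^2-w_i^2)-C\eta\ge\tfrac14-C\eta>0,$$

because $v_i^2+w_i^2=|x_{\star,n}|^2\le1/2$. So $x$ is the unique global minimizer on this line. The line also contains $x'+h^{(i-1)}$, and induction on $i$ proves (b).

(c) Expanding $f$ gives

$$f(x'+g)=\tfrac12g\cdot Hg+\operatorname{avg}\big[\mathrm{Re}(\bar\xi Ag)|Ag|^2+\tfrac14|Ag|^4\big].$$

By (4), (9) and (13), it follows that

$$|f(x'+g)-\tfrac12g\cdot H_0g|\le\eta\|g\|^2. \tag{14}$$

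If $x'$ is nearest, then $w\cdot h=0$, and so $\|h\|^2\le h\cdot H_0h\le4\|h\|^2$. This proves the first claim.

Since $\mathcal R(0,0)=0$, part (a) and (8) imply $\|h'\|\le C\|h\|$ and $\|h'-\Gamma h\|\le C\eta\|h\|$. Lemma 3 and (14) now give

$$f(x'+h')\le\big(\tfrac{35}{36}+C\eta\big)f(x'+h)\le0.98f(x'+h).\qquad\square$$

### C. Polynomial Approximation in the Mask Phases

It remains to keep the iterates small in $\|\cdot\|_A$, although they depend on the masks.

A *polynomial* will mean a finite combination of monomials $\prod u_{\nu,n}^{k_{\nu,n}}$ with $k_{\nu,n}\in\mathbb Z$. Such a monomial has degree $\sum|k_{\nu,n}|$. Write $X^{=D}$ for the part of $X$ of degree $D$. These parts are orthogonal in $L^2$, and conjugation preserves degree.

Weissler [19] proved that the Poisson operator $u^k\mapsto r^{|k|}u^k$ on the circle is a contraction from $L^2$ to $L^{p'}$ when $p'\ge2$ and $r^2\le1/(p'-1)$. By tensorization and Minkowski's inequality, a scalar or vector polynomial of degree at most $D$ satisfies

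$$\|X\|_{L^{p'}}\le(p'-1)^{D/2}\|X\|_{L^2},\qquad p'\ge2. \tag{15}$$

The substitution $u_{\nu,n}\mapsto\chi_{\omega'}(n)u_{\nu,n}$ in one mask preserves the law of the phases. Its only effect on $A$ is to shift the frequencies of that mask by $\omega'$. Call a polynomial *invariant* if all these substitutions fix it.

The matrices $E$ and $F$ are invariant and have degree at most four. Triangular products of invariant polynomials are invariant, because they are sums over all rows of $A$. Homogeneous parts of invariant polynomials are also invariant.

Set $R=K\sqrt q$, so that $R^4\le C\ell^6$. For polynomials of degree at most $4K$, define

$$\|X\|_W=\sum_DW(D)\|X^{=D}\|_{L^2},\qquad W(D)=(R/D)^D,\quad W(0)=1.$$

For large $M$,

$$2\le\frac{W(D+1)}{W(D)}\le R\quad(D<4K),\qquad W(D)\ge q^{D/2}\quad(D\le K). \tag{16}$$

In particular, $\|X\|_W\le2W(D)\|X\|_{L^2}$ when $X$ has degree at most $D$. A fixed real-linear map $S$ satisfies $\|SX\|_W\le\|S\|\|X\|_W$.

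*Lemma 6:*

(a) If $X_k$ has degree at most $D_k$ and $D=\sum_kD_k\le4K$, then

$$W(D)\Big\|\prod_k\|X_k\|\Big\|_{L^2}\le\prod_kW(D_k)\|X_k\|_{L^2}.$$

Consequently, $\|\cdot\|_W$ is submultiplicative up to a factor 2 for inner products and scalar multiplication, provided the total degree is at most $4K$.

(b) If $X$ is an invariant $\mathbb C^N$-valued polynomial, then $\|(AX)_m\|_{L^2}\le B\|X\|_{L^2}$ for every row $m$. If its degree is at most $K$, then

$$\Pr\big(\|X\|_A>C\sqrt\ell\,\|X\|_W\big)\le M^{-20}. \tag{17}$$

*Proof:* (a) Constant factors may be removed. Apply Hölder's inequality with exponents $2D/D_k$, and then (15). Since $2D/D_k-1\le(D/D_k)^2$, the total loss is at most

$$\prod_k(D/D_k)^{D_k}=\frac{\prod_kW(D_k)}{W(D)} .$$

For the consequence, expand each factor into homogeneous parts.

(b) By invariance, the law of $(AX)_{\nu,\omega}$ does not depend on $\omega$. Averaging over $\omega$ gives

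$$\mathbb E|(AX)_{\nu,\omega}|^2=\mathbb E\sum_n\rho_{\nu,n}^2|X_n|^2\le B^2\mathbb E\|X\|^2 .$$

Now let $X$ be homogeneous of degree $D\le K$. Apply this bound and (15) to the invariant polynomial $P_IX$:

$$\|(AP_IX)_m\|_{L^q}\le Bq^{(D+1)/2}\|P_IX\|_{L^2}.$$

The maxima over rows and over levels cost the factors $M^{1/q}\le e$ and $(p+1)^{1/q}\le e$. Minkowski's inequality handles the sum over $I$. Hence the $L^q$ norm of $\|X\|_A$ is at most $Cq^{(D+1)/2}\|X\|_{L^2}$.

For general $X$, sum over $D$ using (16). Markov's inequality with $e^{-q}\le M^{-20}$ gives (17). $\square$

*Lemma 7:* For invariant polynomials of degree at most $K$,

$$\|EX\|_W+\|FX\|_W\le C\ell^6\delta\|X\|_W,\qquad \|E_{\rm low}X\|_W\le C\ell^7\delta\|X\|_W,$$

$$\|\mathcal T(X_1,X_2,X_3)\|_W\le C\ell^9\prod_k\|X_k\|_W .$$

Hence, on arguments with $\|\cdot\|_W\le r\le1$, the map $\mathcal R$ has Lipschitz constant at most $C(\ell^7\delta+\ell^9r)$ in this norm.

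*Proof:* By multilinearity and the triangle inequality, we may assume that the arguments are homogeneous. If $X$ has degree $D\le K$, then Hölder's inequality, (6) and (15) give

$$\|EX\|_{L^2}\le\delta\|X\|_{L^{2+2/K}}\le e\delta\|X\|_{L^2}.$$

The degree rises by at most four, which costs a factor $2R^4$ by (16). The same argument applies to $F$ and, by Lemma 4, to $E_{\rm low}$.

Next let $X_k$ have degree $D_k$, and put $D=D_1+D_2+D_3+4\le4K$. A term (10) has degree at most $D$. For each row $m$, Lemma 6 and (16) give

$$W(D-1)\|(y_1^Iy_2^Iy_3^I)_m\|_{L^2}\le\prod_kRB\,W(D_k)\|P_{J_k(I)}X_k\|_{L^2}.$$

Insert this into the expectation of (12), and sum over the disjoint sets $J_{k_0}(I)$. The term (10) then has $\|\cdot\|_W$ at most $2B^4R^4\prod_k\|X_k\|_W$. There are at most $C\ell^3$ such terms.

The last assertion follows from the description of $\mathcal R$ and from $\|x_\star\|_W=1$. $\square$

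*Lemma 8:* Let $\Phi$ map invariant polynomials of degree at most $K$ to invariant polynomials of degree at most $4K$. Suppose that $\Phi$ is $\frac12$-Lipschitz on the ball $\|X\|_W\le r\le1$, and that $\|\Phi(0)\|_W\le r/2$. Then some $X$ in this ball satisfies

$$\Pr\big(\|\Phi(X)-X\|>1/M\big)\le M^{-18}.$$

For tuples with the maximum norm, the same conclusion holds for each component.

*Proof:* Follow $\Phi$ by the removal of all terms of degree above $K$. This is a contraction of the ball into itself, so it has a fixed point $X$. The difference $\Phi(X)-X$ is the part of $\Phi(X)$ of degree above $K$. Since $\|\Phi(X)\|_W\le r$, its $L^2$ norm is at most $r/W(K)\le M^{-10}$. Apply Markov's inequality. $\square$

### D. Convergence to the Global Minimum

*Theorem 2:* Assume (A1), (A2) and $b=|Ax_\star|^2$. There is a constant $C_0=C_0(B)$ such that, if $L\ge C_0\log^{36}M$, the following holds with probability at least $1-M^{-10}$. For every $x^0$ within distance $\|x_\star\|/M$ of a spectral point, all coordinate minimizers met by CCD are unique, and the point $x^t$ reached after $t$ cycles satisfies

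$$\operatorname{dist}(x^t,\mathcal P)\le0.99^t\,\|x_\star\|\qquad\text{for all }t\ge0.$$

*Proof:* *Step 1: the spectral point.* Let $\Pi=I-x_\star x_\star^H$. With $y=x_\star+h$, define

$$\Phi_0(h)=\Pi Fy-\tau\Pi h-\tfrac12\|h\|^2x_\star,\qquad\tau=y^HFy-\|\Pi h\|^2 .$$

When $\|F\|\le e\delta$, this is a $\frac12$-contraction of the ball $\|h\|\le1/10$ into itself. Let $h^\circ$ be its fixed point.

At this point $x_\star^Hh^\circ=-\|h^\circ\|^2/2$. Thus $y$ is a unit vector with $x_\star^Hy>0$, and $y^HYy=2+\tau$. The fixed-point equation also gives $\Pi(Yy-(2+\tau)y)=0$. The residual $Yy-(2+\tau)y$ is therefore parallel to $x_\star$ and orthogonal to $y$, so it vanishes. All eigenvalues of $Y$ but one are at most $1+e\delta<2+\tau$. Hence the spectral points are exactly $\lambda e^{\mathrm j\theta}(x_\star+h^\circ)$.

On polynomials of degree at most $K$, the map $\Phi_0$ has degree at most $3K+4$. By Lemmas 6(a) and 7, $\|\Phi_0(0)\|_W\le C\ell^6\delta$, and its Lipschitz constant on the ball of radius $r\le1$ is at most $C(\ell^6\delta+r)$. Lemma 8 gives an invariant polynomial $Z$ with $\|Z\|_W\le C\ell^6\delta$ that is an approximate fixed point.

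*Step 2: the first $T$ cycles.* Fix $\theta\in\{2\pi k/M:0\le k<M\}$, and use $e^{\mathrm j\theta}x_\star$ as the reference point in (8). Given $h_0$, equation (8) holds for $(h_t,h_{t-1})$, $1\le t\le T$, exactly when $(h_1,\dots,h_T)$ is a fixed point of

$$\Phi(h_1,\dots,h_T)_t=\Gamma^th_0-\sum_{s=1}^t\Gamma^{t-s}\Lambda^{-1}\mathcal R(h_s,h_{s-1}). \tag{18}$$

Take $h_0$ to be the polynomial $X_0=e^{\mathrm j\theta}(\lambda(x_\star+Z)-x_\star)$, for which $\|X_0\|_W\le C\ell^6\delta$. Let $r$ be a sufficiently large constant times $\ell^6\delta$. By Lemmas 3 and 7, $\Phi(0)$ has norm at most $r/2$. On the ball of radius $r$, its Lipschitz constant is at most

$$CT(\ell^7\delta+\ell^9r)\le C\ell^{16}\delta\le\tfrac12 .$$

Lemma 8 gives invariant polynomials $X_1,\dots,X_T$, with $\|X_t\|_W\le r$, that form an approximate fixed point.

*Step 3: the good event.* Apply (6), (17) and Lemma 8, with a union bound over the $M$ values of $\theta$ and over $t\le T$. Including the failure probability of Lemma 2, the following hold with probability at least $1-M^{-10}$:

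- condition (13);
- $\|Z\|_A\le C\ell^{13/2}\delta$, and $\|X_t\|_A\le C\ell^{13/2}\delta$ for $0\le t\le T$ and every $\theta$;
- every fixed-point residual in Steps 1 and 2 has norm at most $1/M$.

The rest of the proof is deterministic.

*Step 4: the true iterates.* Since $\Phi_0$ is a contraction, $\|Z-h^\circ\|\le2/M$. Given $x^0$, we can therefore choose $\theta$ in our finite set so that $h_0=x^0-e^{\mathrm j\theta}x_\star$ satisfies $\|h_0-X_0\|\le10/M$. Rename $e^{\mathrm j\theta}x_\star$ as $x_\star$; condition (13) persists with a larger constant.

By (9) and $\sqrt N/M\le\delta$, every vector within $C/M$ of some $X_t$ has $\|\cdot\|_A\le C\ell^{13/2}\delta\le\varepsilon_0$. Consider (18) with the true $h_0$, on the tuples within $C/M$ of $(X_1,\dots,X_T)$ in the norm $\max_t\|h_t\|$. By Lemmas 3 and 5(a), its Lipschitz constant there is at most $CT\eta\le1/2$. It moves the center by at most a constant times $1/M$. So it has a fixed point in a ball of radius $C/M$, and

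$$\|h_t\|_A\le C\ell^{13/2}\delta,\qquad0\le t\le T .$$

Lemma 5(b) shows that $x^t=x_\star+h_t$ for $t\le T$, with all coordinate minimizers unique.

Let $x'$ be a nearest point of $\mathcal P$ to $x^t$. Then $\|x'-x_\star\|\le2\|h_t\|$, so (13) gives $\|x'-x_\star\|_A\le C\ell^7\delta$. Hence $\|x^s-x'\|_A\le\varepsilon_0$ for all $s\le T$. The system (7) does not depend on the reference point, so Lemma 5(c) applies. For $t\le T$ it yields

$$\operatorname{dist}^2(x^t,\mathcal P)\le3f(x^t)\le3(0.98)^tf(x^0)\le9(0.98)^t\|h_0\|^2\le0.99^{2t}. \tag{19}$$

*Step 5: later cycles.* Suppose that (19) holds at some $t\ge T$. Then $h=x^t-x'$, with $x'$ nearest, has norm at most $1/M$. By (9), every vector of norm at most $400/M$ has $\|\cdot\|_A\le\varepsilon_0$.

By Lemmas 3 and 5(a), the right side of (8) is a contraction in $h'$ of the ball of radius $400\|h\|$ into itself. By Lemma 5(b), its fixed point is $x^{t+1}-x'$. Lemma 5(c) gives $f(x^{t+1})\le0.98f(x^t)$. Since $\operatorname{dist}(x^{t+1},\mathcal P)\le400/M$, it also gives $\operatorname{dist}^2(x^{t+1},\mathcal P)\le3f(x^{t+1})$. Thus (19) holds at $t+1$, and induction completes the proof. $\square$

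*Corollary 1:* Under the assumptions of Theorem 2, the power method followed by bit-reversed CCD reaches relative error $\varepsilon\in(0,1)$ in $O(M\log N\log(M/\varepsilon))$ operations, with probability at least $1-2M^{-10}$.

*Proof:* On the event above, $Y$ is positive semidefinite and its second eigenvalue is at most $2/3$ of the first. A uniformly random complex unit vector has overlap at least $M^{-6}$ with the leading eigenvector, except with probability $NM^{-12}$. So $O(\log M)$ power iterations give an admissible $x^0$, and each costs $O(M\log N)$. Theorems 1(a) and 2 give the rest. $\square$

*Remark 2:* For large $N$ one may take $L=O(\log^{36}N)$, which makes the total cost nearly linear in $N$. The guarantee of [5] requires about $N$ times as many FFTs per mask. On the other hand, [5] and [8] need far fewer masks and allow discrete phases, and [8] allows noise. Our proof uses uniform phases in (15) and Lemma 6(b). The exponent 36 has not been optimized and is far from practical values.

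## IV. Application to Sparse Phase Retrieval and Blind Equalization

Theorem 1 allows any update rule at a pixel. For the $\ell_1$-regularized objective of [1], the rule is their fourth-order soft-thresholding operator, which costs $O(1)$. A cycle of $\ell_1$-regularized CCD on Fourier data therefore has the costs stated in Theorem 1. The same holds when each pixel is minimized exactly over an alphabet of bounded size.

For blind equalization, suppose that $L$ blocks $r_\nu$ of length $N$ are received with a cyclic prefix, so that an equalizer $g$ acts by circular convolution. The constant modulus cost with target $\kappa$ is

$$\sum_{\nu,k}\big(|(r_\nu\circledast g)_k|^2-\kappa\big)^2 .$$

Put $x=\hat g$, $d_\nu=\hat r_\nu/N$ and $b\equiv\kappa$. Then $(r_\nu\circledast g)_k=(Ax)_{\nu,-k}$, so the cost is a multiple of (1). An exact cycle over the frequency-domain coefficients of the equalizer thus costs $O(LN\log N)$. This differs from the time-domain formulation in [1], and Theorem 2 does not apply to it.

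## V. Conclusion

For masked Fourier data, a full cycle of exact coordinate minimizations needs the same order of operations as one gradient. For noiseless coded diffraction under (A1) and (A2), with polylogarithmically many masks, cyclic CD converges from the spectral initialization at a dimension-free rate. Together these results give recovery in nearly linear time. Fast implementations of the randomized and greedy rules, convergence with few or discrete masks, and the floating-point behavior of the recursions are not settled here.
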